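# Moreau sweeping process with pointwise bounded retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C(t)$ be a moving nonempty closed convex set of $\mathbb R^d$. Assume only that $t\mapsto d(x,C(t))$ has bounded variation for each fixed $x$, with no uniformity in $x$. We prove that the catching-up algorithm converges uniformly under refinement of the partition, and that its limit is the unique solution of the sweeping process in a class of mappings with $\sigma$-finite variation. This remains true whenever the projections of fixed points onto $C(t)$ are uniform limits of selections with bounded variation. Under the first assumption the solution has bounded variation if $d=2$. For $d=3$ it can have infinite $p$-variation for every $p$, and in infinite dimension the algorithm can diverge.

*Mathematics Subject Classification.* Primary 34A60, 49J52; Secondary 26A45, 49J53.

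*Keywords and phrases.* Sweeping process, Pointwise retraction, Catching-up algorithm, Selection of bounded variation, Differential measure.

## 1 Introduction

Let $H$ be a real Hilbert space, let $I=[T_0,T]$, and let $C:I\rightrightarrows H$ have nonempty closed convex values. J.J. Moreau [11] solved the measure differential inclusion

$$du\in -N(C(t);u(t)),\qquad u(t)\in C(t),\qquad u(T_0)=u_0\in C(T_0) \tag{1.1}$$

by projecting successively onto the sets $C(t_i)$. His assumption is that the *retraction* of $C(\cdot)$ is bounded, that is, the sums

$$\sum_i\ \sup_{x\in H}\,\big[d(x,C(t_{i+1}))-d(x,C(t_i))\big]^+ \tag{1.2}$$

are bounded over all partitions of $I$.

A rotating half-space fails this test. Following A.A. Tolstonogov [19] and G. Colombo, R. Henrion, N.D. Hoang and B.S. Mordukhovich [2], L. Thibault [18] restricted the supremum to $x\in C(t_i)$ with $\|x\|\le\rho$. His Theorem 4.2 gives a solution of bounded variation (BV) under two assumptions:

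- this *truncated retraction* is bounded and right continuous for a large enough $\rho$;
- the mapping $t\mapsto\operatorname{proj}_{C(t)}(a)$ is BV for one point $a$.

Prox-regular versions of these results are due to F. Nacry and L. Thibault [13] and to V. Recupero [15].

Other works replace the retraction by a geometric condition. Continuous sets with interior points were treated by C. Castaing, A. Vladimirov and M.D.P. Monteiro Marques (see [9]), with nonconvex extensions in [3, 16]. In finite dimension, nestedness [7, 4] or definability [5] forces bounded trajectories to have finite length. In all these settings the trajectory is BV.

The two assumptions of [18] are of different kinds. The first is uniform over a ball, while the second looks at a single point. This leads to our question.

*Can the truncation be pushed down to one point at a time? In particular, can the retraction assumption be deleted from [18, Theorem 4.2] if its assumption on the projection is made at every point?*

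We therefore take the supremum in (1.2) out of the sum and merely ask that the sums be bounded for each fixed $x$. We call this *pointwise bounded retraction*. It holds as soon as all the mappings $t\mapsto\operatorname{proj}_{C(t)}(a)$ are BV. Under pointwise bounded retraction the answer is as follows.

- In every $\mathbb R^d$ the catching-up algorithm converges uniformly under refinement. Its limit is the unique solution of (1.1) among regulated mappings which agree with a BV mapping on each of countably many Borel sets covering $I$ (Theorem 4.1).
- In $\mathbb R^2$ this solution is BV (Theorem 4.2).
- In $\mathbb R^3$ there may be no BV solution, even if every projection $t\mapsto\operatorname{proj}_{C(t)}(a)$ is absolutely continuous (Proposition 5.1).
- In infinite dimension the algorithm may diverge (Proposition 5.2).

Theorem 4.1 uses only a sufficient supply of BV selections of $C(\cdot)$. In finite dimension it thus also covers continuous sets with interior points, and sets whose interior degenerates. It needs no modulus of continuity for $C(\cdot)$ and no bound on the variation of the approximations.

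The idea is that the distance from a limit trajectory to any BV selection is BV, even when the trajectory is not. In finite dimension, a point of $C(t)$ can be computed from its distances to an affine basis of $C(t)$. This represents the trajectory by countably many BV mappings, which is enough to recover the inclusion and to prove uniqueness.

Some ingredients are classical. Testing against regular selections is the usual way to define weak solutions of evolution variational inequalities (see [8], and [6] for BV sweeping processes). The averaging in Lemma 2.3 imitates the Steiner point. Our class of solutions is modeled on the functions of generalized bounded variation of Denjoy and Khintchine [17].

Section 2 sets up the assumptions and the concept of solution. Uniqueness is proved in Section 3 and existence in Section 4. Section 5 contains the counterexamples.

## 2 Pointwise retraction and selections of bounded variation

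We write $\mathbb B$ for the closed unit ball and $B(x,r)$ for an open ball. The normal cone to a convex set $S$ at $x\in S$ is $N(S;x)=\{\zeta:\langle\zeta,y-x\rangle\le0\ \ \forall y\in S\}$. Put

$$P_t:=\operatorname{proj}_{C(t)},\qquad p_a(t):=P_t(a),\qquad \operatorname{exc}_\rho(S,S'):=\sup_{x\in S\cap\rho\mathbb B}d(x,S').$$

Each $P_t$ is nonexpansive. A *selection* is a mapping $v$ with $v(t)\in C(t)$ for all $t$. The term BV refers to the pointwise variation and includes no continuity. A mapping is *regulated* if it has one-sided limits everywhere. By convention $f(T_0^-)=f(T_0)$ and $f(T^+)=f(T)$.

### 2.1 One-sided limits of the moving set

We call $C(\cdot)$ *regulated* (resp. *continuous*) if every $p_a$ is. Hausdorff continuity implies continuity in this sense. Define $C(t^+)$ as the set of $x$ with $d(x,C(s))\to0$ as $s\downarrow t$, and $C(t^-)$ likewise. These sets are closed and convex.

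**Lemma 2.1** *If $C(\cdot)$ is regulated, then $p_a(t^\pm)=\operatorname{proj}_{C(t^\pm)}(a)$ for all $a$ and $t$.*

**Proof.** Clearly $p_a(t^\pm)\in C(t^\pm)$. If $y\in C(t^\pm)$, then $p_y(t^\pm)=y$. It remains to pass to the limit in $\langle a-p_a(s),p_y(s)-p_a(s)\rangle\le0$. ∎

### 2.2 Differential measures

For a BV mapping $f$, let $df$ be its differential measure and $Df$ the *non-atomic part* of $df$. Moreau's product rule [10] gives, for BV mappings $f,g$,

$$D\langle f,g\rangle=\langle f,Dg\rangle+\langle g,Df\rangle. \tag{2.1}$$

We also need the standard locality property.

**Lemma 2.2** *If two BV mappings $f,g$ agree on a Borel set $E$, then the restrictions of $Df$ and $Dg$ to $E$ agree.*

**Proof.** We may suppose that $h:=f-g$ is real-valued. By one-sided differentiation of measures [12], for $|Dh|$-almost every $t$ the function $h$ is continuous at $t$ and $dh(]t,s])/|dh|(]t,s])$ tends to $1$ or $-1$ as $s\downarrow t$. Let $E'$ be the set of such points in $E$. For $t\in E'$ we have $h(s^+)=dh(]t,s])\ne0$ for all $s>t$ near $t$, so these $s$ are not in $E'$. Every point of $E'$ is thus isolated on the right. Hence $E'$ is countable, and $|Dh|(E)=0$. ∎

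### 2.3 Pointwise retraction of a set-valued mapping

The *retraction of $C(\cdot)$ at the point $x$* is

$$\operatorname{ret}(C,x):=\sup\sum_i\big[d(x,C(t_{i+1}))-d(x,C(t_i))\big]^+,$$

the supremum being over the partitions of $I$. We say that $C(\cdot)$ has *pointwise bounded retraction* if $\operatorname{ret}(C,x)<+\infty$ for every $x\in H$. Since distances are nonnegative, this means exactly that every function $t\mapsto d(x,C(t))$ is BV.

If $\rho\ge\|x\|+\sup_s d(x,C(s))$, then $P_s(x)\in\rho\mathbb B$, and so

$$d(x,C(t))\le d(x,C(s))+\operatorname{exc}_\rho(C(s),C(t)).$$

The property therefore holds when $d(0,C(\cdot))$ and all the truncated retractions of [18] are bounded. Unlike bounded retraction, it is invariant under time reversal. It also holds for every decreasing family, although such a family can have infinite retraction already in the plane [1].

**Lemma 2.3** *Let $H=\mathbb R^d$ and let $C(\cdot)$ have pointwise bounded retraction. Then every open ball contains the support of a probability density $\phi$ such that*

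$$v(t):=\int P_t(x)\,\phi(x)\,dx$$

*is a BV selection.*

**Proof.** The function $V(x):=\operatorname{var}(d(x,C(\cdot));I)$ is finite. It is lower semicontinuous, being a supremum of continuous functions. By Baire's theorem, the given ball contains a ball $U$ on which $V$ is bounded. Choose $m$ such that $V(x)\le m$ and $d(x,C(t))\le m$ for all $x\in U$ and $t\in I$.

Let $\phi$ be a $C^1$ probability density with compact support in $U$. Then $v(t)\in C(t)$ by convexity. Since $x-P_t(x)$ is the gradient of $\frac12d(x,C(t))^2$, integration by parts gives

$$v(t)=\int x\,\phi(x)\,dx+\frac12\int d(x,C(t))^2\,\nabla\phi(x)\,dx.$$

Hence $\operatorname{var}(v;I)\le m^2\int\|\nabla\phi\|$. ∎

The existence theorem will be proved under the following assumption.

**(A)** *For every $a\in H$, the mapping $p_a$ is a uniform limit of BV selections of $C(\cdot)$.*

Note that (A) forces $C(\cdot)$ to be regulated.

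**Proposition 2.1** *Let $H=\mathbb R^d$. Each of the following conditions implies* (A).

*(a) $C(\cdot)$ has pointwise bounded retraction.*

*(b) The mapping $p_a$ is BV for all $a$ in a dense set.*

*(c) $C(\cdot)$ is continuous and, for every $t$, the values at $t$ of the continuous BV selections defined near $t$ are dense in $C(t)$.*

*Condition (c) holds whenever $C(\cdot)$ is continuous and each $C(t)$ has an interior point.*

**Proof.** For (a), apply Lemma 2.3 to $B(a,\varepsilon)$. Nonexpansiveness gives $\|v(t)-p_a(t)\|\le\varepsilon$ for all $t$. Case (b) also follows from nonexpansiveness.

Under (c), each $t$ has a neighborhood on which some BV selection stays within $\varepsilon$ of $p_a$. Finitely many of these selections can be concatenated.

Finally, an interior point $x$ of $C(t)$ is interior to a simplex with vertices in $C(t)$. Projecting these vertices onto $C(s)$ shows that $x\in C(s)$ for $s$ near $t$. So the constant $x$ is a local selection. ∎

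For instance, (c) holds for $C(t)=c(t)+L(t)K(t)$, where $K(\cdot)$ is any Hausdorff continuous convex body and the vector $c(\cdot)$ and the matrix $L(\cdot)$ are continuous and BV. The rank of $L(t)$ is free to vary.

**Remark 2.1** Let $C(\cdot)$ be continuous. Suppose that from each time $s$ and each $x\in C(s)$ there starts a BV solution $u_{s,x}$ on $[s,T]$, and that $u_{s,x}(t)$ is continuous in $(s,x,t)$. Then (c) holds. Indeed, for $y\in C(t)$ one has $u_{s,p_y(s)}(t)\to y$ as $s\uparrow t$, and for $t=T_0$ one uses $u_{T_0,y}$. Thus (A) is necessary for the existence of a continuous flow of BV solutions.

### 2.4 Concept of solution

**Definition 2.1** *Let $C(\cdot)$ be regulated. A mapping $u:I\to H$ is a $\sigma$-BV solution of (1.1) if:*

*(i) $u$ is a regulated selection with $u(T_0)=u_0$;*

*(ii) $u(t)=\operatorname{proj}_{C(t)}(u(t^-))$ and $u(t^+)=\operatorname{proj}_{C(t^+)}(u(t))$ for all $t$;*

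*(iii) there are countably many Borel sets $E_k$ covering $I$ and BV mappings $w_k:I\to H$ such that $u=w_k$ on $E_k$ and*

$$\frac{Dw_k}{|Dw_k|}(t)\in-N(C(t);u(t))\quad\text{for }|Dw_k|\text{-a.e. }t\in E_k.$$

The jump rules (ii) are those of Moreau [11] and Recupero [14]. By Lemma 2.2, the inclusion in (iii) does not depend on the choice of the sets $E_k$ and the mappings $w_k$.

If $u$ is itself BV, one may therefore take $w_k=u$. If it is also right continuous, then (ii) and (iii) together say that

$$\frac{du}{|du|}(t)\in-N(C(t);u(t))\quad\text{for }|du|\text{-a.e. }t.$$

This is the usual meaning of (1.1); compare [18, Corollary 3.2]. So the right continuous BV mappings satisfying Definition 2.1 are exactly the usual solutions.

## 3 Basic properties of solutions

The distance between two $\sigma$-BV solutions is not known in advance to be BV, so the usual chain rule cannot be applied to it. We use its running maximum instead.

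**Proposition 3.1** *Let $H$ be a Hilbert space and let $C(\cdot)$ be regulated. If $u$ and $\tilde u$ are $\sigma$-BV solutions, with possibly different initial values, then $t\mapsto\|u(t)-\tilde u(t)\|$ is non-increasing. In particular (1.1) has at most one $\sigma$-BV solution.*

**Proof.** The function $f:=\frac12\|u-\tilde u\|^2$ is regulated, and (ii) gives

$$f(t^-)\ge f(t)\ge f(t^+). \tag{3.1}$$

Let $(E_k,w_k)$ and $(\tilde E_l,\tilde w_l)$ be given by (iii). On $E_k\cap\tilde E_l$, the function $f$ agrees with the BV function $g_{kl}:=\frac12\|w_k-\tilde w_l\|^2$. By (2.1) and the definition of the normal cone,

$$Dg_{kl}=\langle u-\tilde u,Dw_k\rangle+\langle\tilde u-u,D\tilde w_l\rangle\le0\quad\text{on }E_k\cap\tilde E_l. \tag{3.2}$$

Fix $s<T$ and put $\bar f(t):=\sup_{[s,t]}f$ for $t\in[s,T]$. This function is non-decreasing, and it is continuous by (3.1). It is constant near every continuity point $t$ of $f$ with $f(t)<\bar f(t)$. Since $f$ has only countably many discontinuities, the positive measure $d\bar f=D\bar f$ is carried by $Z:=\{\bar f=f\}$.

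On $Z\cap E_k\cap\tilde E_l$ we have $\bar f=g_{kl}$, hence $D\bar f\le0$ there by Lemma 2.2 and (3.2). Countably many such sets cover $Z$, so $d\bar f=0$. Therefore $f(t)\le\bar f(t)=f(s)$ for all $t\ge s$. ∎

**Remark 3.1** At Lebesgue almost every $t\in E_k$, the set $E_k$ has density one and $w_k$ is differentiable. A $\sigma$-BV solution thus has an approximate derivative almost everywhere, and this derivative belongs to $-N(C(t);u(t))$.

**Remark 3.2** If $C(\cdot)$ is continuous, so is $u$, by (ii). By Baire's theorem every interval contains an open interval in which some $E_k$ is dense, and there $u(t)=w_k(t^+)$. Hence $u$ is locally BV on a dense open subset of $I$. By Proposition 5.1, the complement of this subset can be any Cantor set.

## 4 Existence theorem

For a partition $\pi=\{T_0=t_0<\dots<t_n=T\}$, define a selection $u_\pi$ by

$$u_\pi(T_0):=u_0,\qquad u_\pi(t):=P_t(u_\pi(t_i))\quad\text{for }t\in\,]t_i,t_{i+1}].$$

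Its values at the nodes are those of the catching-up algorithm. As in [11], partitions are directed by inclusion.

**Theorem 4.1** *Let $C:I\rightrightarrows\mathbb R^d$ have nonempty closed convex values and satisfy* (A)*; this is the case in particular under pointwise bounded retraction. Let $u_0\in C(T_0)$. Then (1.1) has exactly one $\sigma$-BV solution $u$, and the net $(u_\pi)$ converges to $u$ uniformly on $I$.*

*Moreover, $u_{\pi_n}\to u$ uniformly for every sequence of partitions with mesh tending to zero, provided that each $\tau$ with $C(\tau^-)\not\subset C(\tau)$ belongs to $\pi_n$ for all large $n$. The proviso is empty when $C(\cdot)$ is continuous.*

**Proof.** For a BV selection $v$, put $\sigma_v(t):=\operatorname{var}(v;[T_0,t])$.

**Step 1. Distances to BV selections.** For $t\in\,]t_i,t_{i+1}]$, the equality $v(t)=P_t(v(t))$ gives

$$\|u_\pi(t)-v(t)\|\le\|u_\pi(t_i)-v(t)\|. \tag{4.1}$$

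By induction, for $s\in\pi$ and $t\ge s$,

$$\|u_\pi(t)-v(t)\|\le\|u_\pi(s)-v(s)\|+\sigma_v(t)-\sigma_v(s). \tag{4.2}$$

In particular, all the $u_\pi$ take their values in one ball $M\mathbb B$.

By Tychonoff's theorem, any subnet of $(u_\pi)$ has a further subnet converging pointwise to a selection $u$ with $u(T_0)=u_0$. In Steps 1 to 5, limits in $\pi$ are taken along this subnet. Each point of $I$ eventually belongs to $\pi$, so (4.2) shows that $\|u-v\|-\sigma_v$ is non-increasing. Consequently

$$\varphi_v:=\tfrac12\|u-v\|^2\ \text{ is BV for every BV selection }v. \tag{4.3}$$

**Step 2. Jump rules and uniform convergence.** Fix $t<T$ and $\varepsilon>0$, and put $a:=u(t)$. By (A), take a BV selection $v$ within $\varepsilon$ of $p_a$. Choose $\delta>0$ such that

$$\sigma_v(s)-\sigma_v(t^+)\le\varepsilon,\qquad\|p_a(s)-p_a(t^+)\|\le\varepsilon\qquad\text{for }s\in\,]t,t+\delta[.$$

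Let $\pi$ contain $t$, and let $t'$ be the next node. For $s\in\,]t,t']$ we have $u_\pi(s)=P_s(u_\pi(t))$, so

$$\|u_\pi(s)-v(s)\|\le\|u_\pi(t)-a\|+\varepsilon.$$

Using (4.2) beyond $t'$, we obtain

$$\|u_\pi(s)-p_a(t^+)\|\le\|u_\pi(t)-u(t)\|+4\varepsilon\quad\text{for }s\in\,]t,t+\delta[. \tag{4.4}$$

Pass to the limit in $\pi$ and recall that $\varepsilon$ is arbitrary. With Lemma 2.1 this gives $u(t^+)=p_a(t^+)=\operatorname{proj}_{C(t^+)}(u(t))$.

Now fix $t>T_0$, and let $z$ be a cluster point of $u(s)$ as $s\uparrow t$. Since $\|p_z(s)-z\|\le\|u(s)-z\|$, we have $p_z(t^-)=z$. Take a BV selection $v$ within $\varepsilon$ of $p_z$, and choose $r<t$ such that

$$\|u(r)-z\|\le\varepsilon,\qquad\sigma_v(t^-)-\sigma_v(r)\le\varepsilon,\qquad\|v(s)-z\|\le2\varepsilon\ \text{ on }[r,t[.$$

If $r\in\pi$, then (4.2) yields

$$\|u_\pi(s)-z\|\le\|u_\pi(r)-u(r)\|+6\varepsilon\quad\text{for }s\in[r,t[. \tag{4.5}$$

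The last node before $t$ lies in $[r,t[$, so the same bound holds for $\|u_\pi(t)-P_t(z)\|$. Hence $u(t^-)=z$ and $u(t)=P_t(z)$. This proves (i) and (ii) of Definition 2.1.

By (4.4) and (4.5), each point of $I$ has a neighborhood $U$ with $\limsup_\pi\sup_U\|u_\pi-u\|\le12\varepsilon$. As $I$ is compact, the subnet converges uniformly.

**Step 3. An energy inequality.** We claim that, for every BV selection $v$,

$$D\varphi_v\le\langle v-u,Dv\rangle. \tag{4.6}$$

Fix $\varepsilon>0$. Since $u$ and $v$ are regulated, the removal of finitely many points splits $I$ into open intervals on which both oscillate by at most $\varepsilon$. Let $J$ be one of them, and let $c$ be a value of $v-u$ on $J$.

Take $s<t$ in $J$ and a partition $\pi$ containing $s$ and $t$ with $\|u_\pi-u\|_\infty\le\varepsilon$. Write $x_i=u_\pi(t_i)$ and $y_i=v(t_i)$. For consecutive nodes in $[s,t]$, (4.1) gives

$$\begin{aligned}\tfrac12\|x_{i+1}-y_{i+1}\|^2-\tfrac12\|x_i-y_i\|^2&\le\Big\langle\frac{y_i+y_{i+1}}2-x_i,\ y_{i+1}-y_i\Big\rangle\\&\le\langle c,y_{i+1}-y_i\rangle+3\varepsilon\|y_{i+1}-y_i\|.\end{aligned}$$

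Summing and passing to the limit in $\pi$, we see that $\varphi_v-\langle c,v\rangle-3\varepsilon\sigma_v$ is non-increasing on $J$. Since $|Dv|\le D\sigma_v$ and $\|c-(v-u)\|\le2\varepsilon$ on $J$, it follows that

$$D\varphi_v\le\langle v-u,Dv\rangle+5\varepsilon\,D\sigma_v$$

on $J$. These measures have no atoms, so the inequality holds on all of $I$. Letting $\varepsilon\downarrow0$ proves (4.6).

**Step 4. Recovering $u$ from its distances to selections.** Apply (A) to the points of $\mathbb Q^d$, with accuracies $1/n$. This yields a countable family $\mathcal V$ of BV selections such that $\{v(t):v\in\mathcal V\}$ is dense in $C(t)$ for every $t$.

Let $v_0,\dots,v_k\in\mathcal V$ with $0\le k\le d$, and let $m\in\mathbb N$. Put $z_i:=v_i-v_0$, and let $G:=(\langle z_i,z_j\rangle)_{1\le i,j\le k}$ be their Gram matrix. By (4.3), the functions

$$\beta_i:=\langle u-v_0,z_i\rangle=\varphi_{v_0}-\varphi_{v_i}+\tfrac12\|z_i\|^2$$

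are BV. Hence so are

$$\lambda:=\frac{\operatorname{adj}(G)\,\beta}{\max\{\det G,\,1/m\}}\qquad\text{and}\qquad w:=v_0+\sum_{i=1}^k\lambda_iz_i,$$

where $\operatorname{adj}(G)$ is the adjugate matrix. For $k=0$ we put $w:=v_0$. This defines countably many BV mappings $w$.

Fix $t\in I$. By density, there are $v_0,\dots,v_k\in\mathcal V$ whose values at $t$ form an affine basis of the affine hull of $C(t)$. Choose $m$ with $\det G(t)\ge1/m$. Then $\lambda(t)=G(t)^{-1}\beta(t)$ is the coordinate vector of $u(t)-v_0(t)$ in the basis $(z_i(t))$, so $w(t)=u(t)$. The Borel sets $\{u=w\}$ therefore cover $I$.

**Step 5. The inclusion.** Let $w$ be one of these mappings and put $E:=\{u=w\}$. For $v\in\mathcal V$, the BV functions $\varphi_v$ and $\frac12\|w-v\|^2$ agree on $E$. By Lemma 2.2 and (2.1),

$$D\varphi_v=\langle u-v,Dw\rangle+\langle v-u,Dv\rangle\quad\text{on }E.$$

Comparison with (4.6) gives $\langle u-v,Dw\rangle\le0$ on $E$. Since $\mathcal V$ is countable, for $|Dw|$-almost every $t\in E$ we have

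$$\Big\langle-\frac{Dw}{|Dw|}(t),\ v(t)-u(t)\Big\rangle\le0\quad\text{for all }v\in\mathcal V.$$

By density this is the inclusion in (iii). Thus $u$ is a $\sigma$-BV solution.

**Step 6. Convergence of the net and of sequences.** By Proposition 3.1, $u$ does not depend on the subnet. Every subnet of $(u_\pi)$ has a further subnet converging uniformly to $u$, so the whole net converges uniformly.

If a point $\tau\in\,]t_i,t_{i+1}[$ is added to $\pi$, nonexpansiveness gives

$$\|u_{\pi\cup\{\tau\}}-u_\pi\|_\infty\le d(u_\pi(t_i),C(\tau))\le\operatorname{exc}_M(C(t_i),C(\tau)). \tag{4.7}$$

Suppose that $C(\tau^-)\subset C(\tau)$. Then $\operatorname{exc}_M(C(s),C(\tau))\to0$ as $s\uparrow\tau$. Indeed, $M\mathbb B$ is compact, and any cluster point $x$ of points of $C(s)$ satisfies $p_x(\tau^-)=x$, hence lies in $C(\tau^-)$.

Given $\varepsilon>0$, choose $\pi^*$ such that $\|u_\pi-u\|_\infty\le\varepsilon$ for all $\pi\supset\pi^*$. For large $n$, each point $\tau$ of $\pi^*\setminus\pi_n$ satisfies $C(\tau^-)\subset C(\tau)$. Adding these points one at a time and using (4.7), we get $\|u_{\pi_n\cup\pi^*}-u_{\pi_n}\|_\infty\to0$. Hence $\limsup_n\|u_{\pi_n}-u\|_\infty\le\varepsilon$. ∎

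In the plane, the pointwise assumptions give a solution in the usual sense.

**Theorem 4.2** *Let $C:I\rightrightarrows\mathbb R^2$ have nonempty closed convex values. Assume that it has pointwise bounded retraction, or that $p_a$ is BV for all $a$ in a dense set. Then the solution given by Theorem 4.1 is BV. If in addition $C(t)\subset C(t^+)$ for all $t$, it is the unique right continuous BV solution of (1.1).*

**Proof.** Let $M$ be as in Step 1 above. Let $a_1,\dots,a_5$ be the vertices of a regular pentagon centered at $0$, with circumradius larger than $(M+1)/\sin(\pi/20)$. Any right-angled sector with vertex $0$ contains the direction of some $a_j$ at an angle of at least $\pi/20$ from both its sides. So any right-angled sector with vertex in $M\mathbb B$ contains one of the balls $B(a_j,1)$ in its interior.

For each $j$ there is a probability measure $\nu_j$ carried by $B(a_j,1)$ such that $v_j(t):=\int P_t\,d\nu_j$ is a BV selection. It is given by Lemma 2.3 under the first assumption, and it is a Dirac mass under the second. Put

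$$\Psi(t,x):=\sum_{1\le j\le k\le5}d\big(x,[v_j(t),v_k(t)]\big).$$

We claim that, whenever $y=P_t(x)\in M\mathbb B$,

$$\Psi(t,y)+\|x-y\|/\sqrt2\le\Psi(t,x). \tag{4.8}$$

All the segments lie in $C(t)$, so no term of $\Psi$ is larger at $y$ than at $x$. It suffices to find one term which drops by $\eta/\sqrt2$, where $\eta:=\|x-y\|>0$. Choose orthonormal coordinates with $y=(0,0)$ and $x=(0,-\eta)$. Then $C(t)\subset\{\xi:\xi_2\ge0\}$.

Let $\xi_1>0$, $\xi_2\le0$ and $q=P_t(\xi)$. Since $0\in C(t)$, we have $\langle\xi,q\rangle\ge\|q\|^2\ge0$. Thus $\xi_1q_1\ge-\xi_2q_2\ge0$, and $q$ lies in the closed first quadrant. By averaging, some $b=v_j(t)$ lies in the closed first quadrant. By symmetry, some $b'=v_k(t)$ lies in the closed second quadrant.

If $b_2\ge b_1$, then $\|x-b\|\ge\|b\|+\eta/\sqrt2$, and the term of the degenerate segment $[b,b]$ will do. The case $b'_2\ge-b'_1$ is symmetric.

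Otherwise $b_1>b_2\ge0$ and $-b'_1>b'_2\ge0$. The line $L$ through $b$ and $b'$ then has slope at most $1$ in absolute value, and it meets the vertical axis at a nonnegative height. Also $\langle b,b'\rangle<0$, so the foot of the perpendicular from $0$ to $L$ lies in $[b,b']$. Hence

$$d(x,[b,b'])\ge d(x,L)\ge d(0,L)+\eta/\sqrt2=d(y,[b,b'])+\eta/\sqrt2.$$

This proves (4.8).

We also have $|\Psi(t,x)-\Psi(s,x)|\le5\sum_j\|v_j(t)-v_j(s)\|$. Applying (4.8) at each node and summing gives

$$\sum_i\|u_\pi(t_{i+1})-u_\pi(t_i)\|\le\sqrt2\,\Big(\Psi(T_0,u_0)+5\sum_{j=1}^5\operatorname{var}(v_j;I)\Big).$$

In the limit, $\operatorname{var}(u;I)$ obeys the same bound. If $C(t)\subset C(t^+)$ for all $t$, then (ii) makes $u$ right continuous. The last assertion then follows from Subsection 2.4 and Proposition 3.1. ∎

## 5 The role of the dimension

The first example shows that Theorem 4.2 fails in $\mathbb R^3$, so the larger class of solutions in Theorem 4.1 is needed. A thin rotating triangle carries its apex around, while almost all fixed points project onto an endpoint of its base.

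**Proposition 5.1** *Let $F\subset[0,1]$ be a closed nowhere dense set without isolated points, containing $0$ and $1$. There is a Hausdorff continuous $C:[0,1]\rightrightarrows\mathbb R^3$, whose values are points or triangles, such that:*

*(a) every $p_a$ is absolutely continuous;*

*(b) the $\sigma$-BV solution starting from $0$ has infinite $p$-variation, for every $p\ge1$, on every open interval meeting $F$.*

*In particular (1.1) has no BV solution with $u_0=0$.*

**Proof.** Let $J_n=\,]\alpha_n,\beta_n[$ be the gaps of $F$, with lengths $g_n$ and midpoints $m_n$. Choose integers $N_n\ge\exp(1/g_n)$. With $e(\theta)=(\cos\theta,\sin\theta,0)$ and $e_3=(0,0,1)$, put

$$q_n(\theta):=m_ne_3+g_n^4e(\theta),\qquad\Delta_n(\theta):=\operatorname{conv}\{(m_n-g_n^2)e_3,\ (m_n+g_n^2)e_3,\ q_n(\theta)\}.$$

Set $C(t):=\{te_3\}$ for $t\in F$. Divide $J_n$ into five equal parts, on which $C(t)$ performs the following motions at constant speed.

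1. It is a point moving straight from $\alpha_ne_3$ to $q_n(0)$.
2. It grows into $\Delta_n(0)$ by homotheties centered at $q_n(0)$.
3. It equals $\Delta_n(\theta)$, with $\theta$ going from $0$ to $2\pi N_n$.
4. It shrinks back to $q_n(0)$ by the same homotheties.
5. It is a point moving straight to $\beta_ne_3$.

On $J_n$ we have $C(t)\subset te_3+2g_n\mathbb B$, so $C(\cdot)$ is Hausdorff continuous.

Fix $a\in\mathbb R^3$. If $K$ is a polytope containing $0$, then $\lambda\mapsto\operatorname{proj}_{\lambda K}(a)$ is Lipschitz with constant $\operatorname{diam}K$. Indeed, it is continuous, and each of its values is $\operatorname{proj}_{\lambda L}(a)$ for the affine hull $L$ of some face of $K$. Each of these finitely many mappings is affine in $\lambda$, with speed $d(0,L)\le\operatorname{diam}K$. Consequently $p_a$ is Lipschitz on parts 1, 2, 4 and 5, with total variation at most $8g_n$ there. It is also Lipschitz on part 3, where the set moves by rotations.

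If $a_3-m_n\ge g_n^2(1+\|a\|)$, the vertex $b=(m_n+g_n^2)e_3$ satisfies

$$\langle a-b,q_n(\theta)-b\rangle=g_n^4\langle a,e(\theta)\rangle-g_n^2(a_3-m_n-g_n^2)\le0.$$

The corresponding inequality for the other vertex is clear. So $p_a\equiv b$ on part 3. By symmetry, $p_a$ is constant on part 3 unless

$$|a_3-m_n|<g_n^2(1+\|a\|).$$

For large $n$ this inequality forces $a_3\in J_n$, so it holds for only finitely many $n$. Thus $p_a(t)-te_3$ vanishes on $F$, is Lipschitz on each $\overline{J_n}$, and has summable variations on the gaps. This proves (a).

Let $u(t)$ be the single point of $C(t)$ on $F$ and on parts 1 and 5. Let it be $q_n(0)$ on parts 2 and 4, and $q_n(\theta)$ on part 3. Then $u$ is continuous, and Lipschitz on each $\overline{J_n}$.

Where $C(t)$ is a point, the normal cone is $\mathbb R^3$. On parts 2 and 4 the velocity of $u$ vanishes, and on part 3 it is orthogonal to the plane of the triangle. Definition 2.1 is therefore satisfied with the sets $F,J_1,J_2,\dots$

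On $J_n$, the solution runs $N_n$ times around a circle of radius $g_n^4$. An open interval meeting $F$ contains infinitely many gaps, and $N_ng_n^{4p}\to+\infty$. This proves (b). The last assertion follows from Proposition 3.1. ∎

Finite dimension is essential in Theorem 4.1, under either of the conditions (a) and (b) of Proposition 2.1.

**Proposition 5.2** *In an infinite-dimensional separable Hilbert space, there is a Hausdorff continuous moving segment with pointwise bounded retraction for which the net $(u_\pi)$ diverges, for a suitable $u_0$.*

**Proof.** Regard $\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space, and take $I=[0,1]$. For $(k!)^2\le n<((k+1)!)^2$, let $b_n=1$ if $k$ is odd and $b_n=2$ if $k$ is even. Put

$$\gamma(t):=\big(\sqrt{\kappa b_n}\,e^{int}/n\big)_{n\ge1},\qquad C(t):=[-\gamma(t),\gamma(t)],$$

where $\kappa>0$ is chosen so that $\|\gamma(t)\|=1$. The correlation $r(t):=\langle\gamma(s),\gamma(s+t)\rangle$ satisfies

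$$1-r(t)=\kappa\sum_nb_n\frac{1-\cos nt}{n^2},\qquad\text{while}\quad\sum_n\frac{1-\cos nt}{n^2}=\frac{\pi|t|}2-\frac{t^2}4\quad(|t|\le1). \tag{5.1}$$

For fixed $x$, the function $\langle x,\gamma(\cdot)\rangle$ has a derivative in $L^2$, by Parseval's identity. Hence

$$d(x,C(t))^2=\|x\|^2-\max_{|\lambda|\le1}\big(2\lambda\langle x,\gamma(t)\rangle-\lambda^2\big)$$

is absolutely continuous in $t$. If it never vanishes, its square root is BV.

Otherwise $x=\lambda\gamma(t_0)$ with $|\lambda|\le1$, and $d(x,C(t))=|\lambda|\sqrt{1-r(t-t_0)^2}$. On $[-1,1]$ we have $1-r(t)\ge\kappa|t|$ by (5.1), and $1+r(t)\ge\kappa(1+\cos t)\ge\kappa$. The derivative of $\sqrt{1-r^2}$ is thus bounded by $\kappa^{-1}|r'(t)|\,|t|^{-1/2}$. The Fourier coefficients of $r'$ are $O(1/n)$, so $r'\in L^3$ by the Hausdorff–Young inequality. By Hölder's inequality the bound is integrable. So $C(\cdot)$ has pointwise bounded retraction.

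Let $u_0=\gamma(0)$, and let $\pi_k$ be the uniform partition of step $h_k:=1/(k!\,(k+1)!)$. Then

$$u_{\pi_k}(1)=r(h_k)^{1/h_k}\gamma(1).$$

In the series (5.1) at $t=h_k$, the terms with $n<(k!)^2$ and those with $n\ge((k+1)!)^2$ contribute $O(h_k/k)$. Hence $(1-r(h_k))/h_k$ tends to $\kappa\pi/2$ along odd $k$ and to $\kappa\pi$ along even $k$. The sequence $u_{\pi_k}(1)$ therefore has two distinct cluster points.

By (4.7) and Hausdorff continuity, convergence of the net would imply convergence of this sequence, as in Step 6. So the net diverges. ∎

**Remark 5.1** Condition (b) of Proposition 2.1 is also insufficient in $\ell^2$, already for moving hyperplanes. Let $(e_n)$ be the canonical basis and put $s_n=1-1/n$. On $[s_n,s_{n+1}]$, let the unit vector $\zeta(t)$ describe at constant speed the quarter circle from $e_{n+1}$ to $e_n$, and then the one from $e_n$ to $e_{n+2}$. Put $C(t):=\zeta(t)^\perp$ for $t<1$, and $C(1):=\ell^2$.

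For finitely supported $a$, the mapping $p_a=a-\langle a,\zeta\rangle\zeta$ is Lipschitz and equals $a$ near $1$. So (b) and (A) hold. The solution starting from $e_1$ turns from $\pm e_n$ to $\mp e_{n+1}$ during the first arc and rests during the second. It has no limit at $1$. By Proposition 3.1, applied on each $[0,s_n]$, there is no $\sigma$-BV solution on $[0,1]$.

**Conclusion.** In finite dimension, existence, uniqueness and convergence of the catching-up algorithm for convex sweeping processes require no uniform control of the retraction: it suffices to control it at each point separately. The solution is then BV in the plane, but in general only $\sigma$-BV from dimension three on. In infinite dimension, neither pointwise bounded retraction nor bounded variation of $p_a$ for a dense set of points $a$ is enough. We have not decided whether bounded variation of $p_a$ for *every* $a$ is enough there.
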